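\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\title{On the Torpid Mixing of ReCom: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ReCom is a widely used Markov chain for sampling redistricting plans. Charikar, Liu, Liu and Vuong showed that with three districts it needs exponential time to mix on the double cycle and on a grid with a hole. We give one short proof for both families. It uses no information about the stationary distribution, and its only estimate on spanning trees comes from exchanging two edges of a $4$-cycle.
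\end{abstract}

\section{Introduction}

A common test for gerrymandering compares a proposed map with many randomly generated ones. The region is modeled as a graph, a map as a partition of the graph into connected parts of equal size, and the random maps are produced by a Markov chain. It is therefore important to know how long such a chain remembers its starting point.

We study the ReCom chain of DeFord, Duchin and Solomon \cite{DDS21}. Throughout, $G$ is a connected graph with $N=3q$ vertices, and a \emph{plan} is a partition of its vertices into three connected parts of size $q$. A \emph{balance edge} of a tree is an edge whose deletion leaves two components of equal size. A tree has at most one, since every other edge cuts off a proper subset of one of these components.

\begin{definition}[ReCom]\label{def:recom}
One step from the current plan is as follows.
\begin{enumerate}
\item Pick a uniformly random edge $e$ joining two different parts. Let $U$ be the union of these parts.
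\item Draw independent uniform spanning trees of $G[U]$, and \emph{accept} the first tree $T$ that has a balance edge $f\ne e$. (If no such tree exists, keep the plan.)
\item Replace the two parts by the vertex sets of the components of $T-f$.
\end{enumerate}
\end{definition}

This is the chain of Charikar, Liu, Liu and Vuong \cite[Definition 5]{CLLV22}. They also store a spanning tree of each part, and first try the tree made of $e$ and two stored trees. Its balance edge is $e$, so it is always discarded and the stored trees have no effect on the plans. The original chain of \cite{DDS21} also accepts $f=e$. Our proof applies unchanged to all of these versions.

The main result of \cite{CLLV22} (Theorems 15 and 16 there) is that ReCom mixes \emph{torpidly}, that is, in time exponential in $N$, on double-cycle graphs and on grid-with-a-hole graphs. The proof is a conductance argument. It identifies a bottleneck set of plans, bounds their number, and weighs them using asymptotics for the number of spanning trees of a ladder. A further argument deals with the corners of the hole. The calculation also takes the chain to be reversible with respect to the \emph{balanced spanning tree distribution}
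\[
\mu(\{P_0,P_1,P_2\})\ \propto\ \tau(P_0)\,\tau(P_1)\,\tau(P_2),
\]
where $\tau(P)$ counts the spanning trees of $G[P]$. This holds for the reversible variant of \cite{CDRR22}. For ReCom itself, as both papers note, no closed form of the stationary distribution is known.

\begin{question}
Can torpid mixing be read off directly from the transition rule?
\end{question}

We show that it can, and obtain $\tmix=\Omega((4/3)^{N/12})$ on both families (Theorem~\ref{thm:main}). These graphs are rings of width two. We place a long window around each of the three district boundaries, and show that a step of ReCom almost always just redistributes the vertices of one window. The districts therefore cannot rotate around the ring. We never classify or count plans, we need no formula for a number of spanning trees, and the corners affect only the constant factor.

We have not optimized the base of the exponential. The theorems of \cite{CLLV22} do not specify one, although their calculation gives a larger base for reversible chains on the double cycle. Irreducibility is a separate statement \cite[Theorem 17]{CLLV22}, which we neither use nor reprove.

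\paragraph{Related work}
Our argument is related to earlier work in three ways.
\begin{itemize}
\item The graphs, and the insight that exact balance obstructs rotation, are due to \cite{CLLV22}. Our condition that each window is split evenly is a local form of their conserved ``average gap position''.
\item Lemma~\ref{lem:square} is a standard consequence of the theory of effective resistance, though we prove it directly. Procaccia and Tucker-Foltz \cite{PT22} used edge-by-edge estimates of this kind to show that $\mu$ penalizes long boundaries.
\item Gold \cite{Gol26} constructs plans of the square grid from which a sampled tree has a balanced cut with probability only $\exp(-\Omega(\sqrt N))$. That proof also uses the fact that a random tree rarely lets two districts run side by side along a ladder. It bounds the number of trees drawn before the chain moves. In our setting trees are accepted with constant probability, and the bound is on the number of completed moves.
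\end{itemize}

\paragraph{Organization}
Section~\ref{sec:prelim} recalls mixing times and proves the estimate on spanning trees. Section~\ref{sec:torpid} proves the lower bound for ReCom, and then extends it to chains with stationary distribution $\mu$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mixing Time}

For a finite Markov chain with stationary distribution $\pi$, the \emph{mixing time} $\tmix$ is the least $t$ such that, from every starting state, the law after $t$ steps is within total variation distance $1/4$ of $\pi$. It is infinite if there is no such $t$. We use only the following consequence of the triangle inequality (cf.\ \cite[Chapter 4]{LP17}). For any two runs $(X_t)$ and $(X'_t)$ of the chain, however started, and any set $E$ of states,
\begin{equation}\label{eq:mix}
\Pr[X'_t\in E]-\Pr[X_t\in E]\le \tfrac12\qquad\text{at } t=\tmix .
\end{equation}

\subsection{Uniform Spanning Trees}

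\begin{lemma}\label{lem:square}
Let $T$ be a uniform spanning tree of a connected graph $H$, and let $F$ be a set of edges, each lying on a $4$-cycle of $H$. Then $\Pr[F\subseteq T]\le(3/4)^{|F|}$.
\end{lemma}

\begin{proof}
Fix $g\in F$ and a $4$-cycle through $g$. Among the spanning trees containing $F\setminus\{g\}$, say $a$ contain $g$ and $b$ do not. If we delete $g$ from a tree of the first kind, one of the other three edges of the cycle reconnects it into a tree of the second kind. The new tree and the added edge determine the old tree, so $a\le 3b$. Thus $a\le\frac34(a+b)$, and the lemma follows by induction on $|F|$.
\end{proof}

\section{ReCom mixes torpidly}\label{sec:torpid}

\begin{definition}[The two families]
The \emph{double-cycle graph} of length $n$ consists of two cycles $l_0l_1\cdots l_{n-1}$ and $r_0r_1\cdots r_{n-1}$ together with the edges $l_ir_i$. For $m,n\ge5$, the $m\times n$ \emph{grid-with-a-hole graph} is obtained from the grid on $[m]\times[n]$ by deleting all $(i,j)$ with $3\le i\le m-2$ and $3\le j\le n-2$.\footnote{The definition in \cite{CLLV22} nominally allows a side of length $4$. Then nothing is deleted, and the graph is a full grid rather than the ring analyzed there. We take the hole to be nonempty.}
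\end{definition}

\begin{theorem}\label{thm:main}
Let $G$ be a double-cycle graph or a grid-with-a-hole graph with $N=3q$ vertices. Then ReCom for $3$-partitions of $G$ has $\tmix=\Omega\big((4/3)^{N/12}\big)$, with an absolute implied constant.
\end{theorem}

The strategy is to define sets of plans, called traps, that the chain leaves with exponentially small probability per step, and then to compare runs started in two different traps. We begin with a common description of the two families.

\paragraph{Gates}
Divide $G$ into connected \emph{blocks}. In the double cycle these are the pairs $\{l_i,r_i\}$. In the grid with a hole they are the four $2\times2$ corner squares and, along the sides, the pairs of vertices running across the strip. In both cases the blocks are arranged in a cycle. Consecutive blocks are joined by exactly two edges, which lie on a $4$-cycle within those two blocks, and there are no other edges between blocks.

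Number the vertices $0,1,\dots,N-1$, block after block around the ring, and write $[a,b)$ for $\{a,\dots,b-1\}$ modulo $N$. Call $y$ a \emph{gate} if a block begins at vertex $y$. The \emph{edges of the gate} are the two edges joining that block to the previous one. Gates are even, and all but at most four even elements of $\Z_N$ are gates. Since $N$ is even, so is $q$.

\paragraph{Traps}
Let $w$ be the largest even integer with $4w+12\le q$, so that $w>N/12-5$. We may assume that $N$ is large enough that $w\ge10$. Call $x$ \emph{good} if $x$, $x+q$ and $x+2q$ are all gates. At most four even residues modulo $q$ fail, so any five consecutive even integers include a good one.

For good $x$ and $i\in\Z_3$, put $x_i=x+iq$ and cut the ring into \emph{windows} and \emph{cores}:
\[
W_i=[x_i-w,\ x_i+w),\qquad K_i=[x_i+w,\ x_i+q-w).
\]
The \emph{trap} $\cS_x$ is the set of plans $\{P_0,P_1,P_2\}$ in which each $P_i$ consists of $K_i$, half of the vertices of $W_i$, and half of the vertices of $W_{i+1}$. It is nonempty, because it contains the plan with parts $[x_i,x_i+q)$.

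\begin{lemma}\label{lem:trap}
From any plan in $\cS_x$, one step of ReCom leaves $\cS_x$ with probability at most $\eps:=8\,(3/4)^{w-8}$.
\end{lemma}

\begin{proof}
Condition on the edge $e$. Rotate the indices so that $U=P_0\cup P_1$, and shift the numbering so that $x_1=0$. Then $W_1=[-w,w)$ and
\[
U=(\text{half of }W_0)\cup K_0\cup W_1\cup K_1\cup(\text{half of }W_2).
\]
A gate $y$ with $-w\le y\le w$ divides $U$ into
\[
L_y=U\cap[-q-w,\ y)\qquad\text{and}\qquad R_y=U\cap[y,\ q+w),
\]
of sizes $q+y$ and $q-y$. The two edges of $y$ are the only edges between $L_y$ and $R_y$, because $U$ misses $K_2$, which contains a whole block. They lie on a $4$-cycle of $G[U]$, because $U$ contains both blocks at $y$.

Let $T$ be a uniform spanning tree of $G[U]$. Say that $T$ is \emph{pinched} at $y$ if it omits an edge of $y$. In that case $T$ consists of a tree on $L_y$ and a tree on $R_y$, joined by the other edge of $y$. We make three observations.

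\smallskip
\emph{(a) $T$ is accepted with probability at least $1/4$.}
Let $g$ be an edge of the gate $0$, choosing $g=e$ if possible. By Lemma~\ref{lem:square}, $T$ omits $g$ with probability at least $1/4$. The other edge of the gate is then a balance edge different from $e$.

\smallskip
\emph{(b) Except with probability at most $\eps/4$, the tree $T$ is pinched at some gates $y,z$ with $-w\le y<0<z\le w$.}
Each of the two ranges contains at least $w/2-4$ gates, and hence at least $w-8$ gate edges. By Lemma~\ref{lem:square}, $T$ contains all of these edges with probability at most $(3/4)^{w-8}=\eps/8$.

\smallskip
\emph{(c) If $T$ is pinched at such $y,z$ and has a balance edge $f$, then cutting $f$ gives a plan in $\cS_x$.}
The subtree on $L_y$ is attached to the rest of $T$ by one edge, so deleting an edge inside it cuts off fewer than $|L_y|<q$ vertices. Hence $f$ is not inside it, and $L_y$ lies within one new part. The same holds for $R_z$. These two parts are different, since $|L_y|+|R_z|\ge 2q-2w>q$. Now $L_y\supseteq P_0\setminus W_1$ and $R_z\supseteq P_1\setminus W_1$, so only vertices of $W_1$ are reassigned. As the parts keep their sizes, each again has half of $W_1$.

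\smallskip
The tree that ReCom cuts is distributed as $T$ conditioned on acceptance. So the probability of leaving $\cS_x$ is at most $(\eps/4)/(1/4)=\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a good $x$, and a good $x'$ among $x+2w+2,\ x+2w+4,\dots,\ x+2w+10$. Then $2w<x'-x<q-2w$. The vertices
\[
u=x+q-w-1\qquad\text{and}\qquad v=x+q+w
\]
lie in different cores for $x$, but both lie in the core $[x'+w,\ x'+q-w)$ for $x'$. So the set $E$ of plans that put $u$ and $v$ in the same part contains $\cS_{x'}$ and is disjoint from $\cS_x$.

Start $(X_t)$ in $\cS_x$ and $(X'_t)$ in $\cS_{x'}$. By Lemma~\ref{lem:trap} and a union bound, $\Pr[X_t\in E]\le t\eps$ and $\Pr[X'_t\in E]\ge1-t\eps$. Now \eqref{eq:mix} gives $1-2\eps\,\tmix\le 1/2$, that is,
\[
\tmix\ \ge\ \frac1{4\eps}\ \ge\ \frac1{32}\left(\frac43\right)^{N/12-13}.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. The conductance calculation of \cite{CLLV22} applies to any chain that re-splits two parts at a time and is reversible with respect to $\mu$. For completeness, we show that observations (a)--(c) cover these chains too, including the reversible ReCom of \cite{CDRR22}.

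\begin{theorem}
The bound of Theorem~\ref{thm:main} holds for every Markov chain on the plans of $G$ that changes at most two parts per step and has stationary distribution $\mu$.
\end{theorem}

\begin{proof}
Let $Z$ be a part of a plan in $\cS_x$, let $U$ be its complement, and use the notation from the proof of Lemma~\ref{lem:trap}. The trees of $G[U]$ that omit $g$ number $\tau(L_0)\tau(R_0)$, and this is at least $\tau(U)/4$ by the proof of (a). In particular $A_Z=\{L_0,R_0,Z\}$ is a plan, and it lies in $\cS_x$. Any plan $\{Y,Y',Z\}$ arises from at least $\tau(Y)\tau(Y')$ trees of $G[U]$ by cutting the balance edge. So (b) and (c) give
\[
\sum_{\{Y,Y',Z\}\notin\cS_x}\tau(Y)\tau(Y')\ \le\ \frac{\eps}{4}\,\tau(U)\ \le\ \eps\,\tau(L_0)\tau(R_0).
\]
Thus the plans outside $\cS_x$ that have $Z$ as a part have total measure at most $\eps\mu(A_Z)$. Sum over $Z$, noting that a plan equals $A_Z$ for at most three sets $Z$. The set $D$ of plans outside $\cS_x$ that can be reached from $\cS_x$ in one step therefore has $\mu(D)\le3\eps\mu(\cS_x)$.

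Start the chain from $\mu$ conditioned on $\cS_x$. By stationarity, its law at every time is pointwise at most $\mu/\mu(\cS_x)$. To leave $\cS_x$ it must visit $D$, which happens within $t$ steps with probability at most $3t\eps$. The proof of Theorem~\ref{thm:main} now applies with $3\eps$ in place of $\eps$.
\end{proof}

\end{document}
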